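\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=black,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\x}{\mathbf x}
\newcommand{\EOL}{\textsc{End-of-Line}}

\title{The Approximation Threshold of Data-Driven CVaR Games\\ Is $1-1/m$ under ETH for PPAD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a data-driven game, each of $m$ players evaluates a mixed profile by applying a coherent utility measure to $K$ sampled payoff tables with entries in $[0,1]$. Gangwani and Sinha gave a quasi-polynomial time approximation scheme for equilibria under conditional value-at-risk (CVaR), with the tail level given as input. We determine for which errors this running time is necessary. For every fixed $m\ge2$, a $(1-1/m)$-approximate equilibrium can be computed in polynomial time. Assuming the Exponential Time Hypothesis (ETH) for PPAD, every smaller constant error requires time $N^{\widetilde\Omega(\log N)}$ on inputs of length $N$. The two-player threshold is thus $1/2$, whereas risk-neutral games admit polynomial-time algorithms for every constant error above $1/3$. The lower bound uses tail level $1/K$, or any fixed root of it, and does not cover constant tail levels. Its proof lets the worst sample audit a repeated game between the players, and does not use a PCP theorem for PPAD.
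\end{abstract}

\section{Introduction}
Coherent risk measures~\cite{ADEH} are a standard way to act on payoffs that are known only through data. Gangwani and Sinha~\cite{GS} study finite games in which every player uses such a measure. They call these Coherent Utility Measure Games (CUMGs), and their solution concept is the Distributionally Robust Equilibrium (DRE). For mean-semideviation (MSD), mean-deviation (MD) and CVaR, they prove that computing an approximate DRE is PPAD-complete and admits a quasi-polynomial time approximation scheme (QPTAS). They leave the design of more scalable algorithms open.

Both results also hold for Nash equilibria, so they do not tell us whether risk aversion makes approximation harder. The natural test is the smallest error attainable in polynomial time. For bimatrix games this error has fallen from $1/2$~\cite{DMP} to $1/3+\delta$~\cite{DFM}, and recently to about $0.30954$~\cite{LL}. Under ETH for PPAD it is at least some small positive constant~\cite{Rub}. Its value remains unknown.

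For CVaR games we settle the corresponding question, for every fixed number $m\ge2$ of players and with the tail level part of the input. The contributions are as follows.
\begin{enumerate}[noitemsep]
\item Under ETH for PPAD, computing an $\epsilon$-DRE of an $m$-player CVaR game takes time $N^{\widetilde\Omega(\log N)}$ for every constant $\epsilon<1-1/m$. In this whole range, the QPTAS is optimal up to powers of $\log\log N$ in the exponent.
\item The constant $1-1/m$ is exact. The classical algorithm attaining it for Nash equilibria works for every coherent utility measure, given best responses.
\item Under the same hypothesis, CVaR games are strictly harder to approximate than risk-neutral games for every fixed $m\ge2$. For two players and $\epsilon<1/4$, the lower bound holds even if every sample is a constant-sum game.
\end{enumerate}
In the hard games, every player can always obtain almost $1$ by deviating. Yet any profile whose robust payoffs sum to noticeably more than $1$ reveals a solution of a PPAD-complete problem. Table~\ref{tab:org} shows where each step is proved.

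\begin{table}[t]
\centering
\caption{Guide to the results.}\label{tab:org}
\begin{tabular}{p{0.14\linewidth}p{0.76\linewidth}}
\toprule
\textbf{Section}&\textbf{Content}\\
\midrule
Section~\ref{sec:main}&The algorithm (Proposition~\ref{prop:alg}), the reduction (Theorem~\ref{thm:main}) and the threshold (Corollary~\ref{cor:threshold}).\\
Section~\ref{sec:stage}&An exponentially large bimatrix game with a small constant gap (Lemma~\ref{lem:stage}).\\
Section~\ref{sec:amplify}&Amplification of that gap by an auditor (Lemma~\ref{lem:amplify}).\\
Section~\ref{sec:encode}&Compression of actions and samples to $O(\sqrt n\log n)$ bits (Proposition~\ref{prop:gap}).\\
Section~\ref{sec:finish}&The $m$-player game and the proof of Theorem~\ref{thm:main}.\\
Appendix&Proofs of two auxiliary lemmas.\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}

\paragraph{Coherent utility measures}
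Let $\mathbb P$ be a distribution on samples $\xi_1,\dots,\xi_K$. A functional $\rho$ on random variables over these samples is a \emph{coherent utility measure} if it is concave, monotone and positively homogeneous, and satisfies $\rho(X+a)=\rho(X)+a$ for constants $a$. The CVaR utility with weight $\gamma\in[0,1]$ and tail level $\alpha\in(0,1)$ is
\[
\rho(X)=(1-\gamma)\,\E X+\gamma\,\sup_{z\in\mathbb R}\Big\{z+\tfrac1\alpha\,\E\min(0,X-z)\Big\}.
\]

\paragraph{Data-driven games}
There are $m$ players with finite action sets. For each sample $\xi$ and pure profile $\mathbf a$, the input lists a rational payoff $u_i(\mathbf a\mid\xi)\in[0,1]$ for each player $i$. The input also lists $\mathbb P$ and the risk parameters, and $N$ denotes its length. Extend $u_i$ multilinearly to mixed profiles $\x$, and put $\rho_i(\x)=\rho(u_i(\x\mid\cdot))$. The \emph{regret} of player $i$ is $\max_{\mathbf y_i}\rho_i(\mathbf y_i,\x_{-i})-\rho_i(\x)$. A profile is an \emph{$\epsilon$-DRE} if every regret is at most $\epsilon$. For MSD, MD and CVaR, best responses are linear programs, and for fixed $\epsilon>0$ an $\epsilon$-DRE can be found in time $N^{O(\log N)}$~\cite{GS}.

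A \emph{worst-case game} is a CVaR game with uniform $\mathbb P$, $\gamma=1$ and $\alpha=1/K$. In such a game $\rho_i(\x)=\min_\xi u_i(\x\mid\xi)$.

\paragraph{The hardness assumption}
An \EOL{} instance consists of two Boolean circuits $S,P$ of total description length $n$. They define a graph on bit strings, with an edge $u\to v$ when $S(u)=v$, $P(v)=u$ and $u\ne v$. The zero string starts a path, and the task is to find another vertex with exactly one incident edge. \emph{ETH for PPAD}~\cite{BPR,Rub} states that, for some constant $\kappa$, no deterministic algorithm does this in time $2^{O(n/\log^\kappa n)}$.

\section{The Approximation Threshold}\label{sec:main}

We begin with the upper bound. The algorithm is that of~\cite{DMP,BGR,HRS}, and we only check that coherence can replace linearity in its analysis.

\begin{proposition}[Approximation by best responses]\label{prop:alg}
In every $m$-player CUMG with payoffs in $[0,1]$, a $(1-1/m)$-DRE can be computed from $m$ best responses. For fixed $m$, this takes polynomial time in MSD, MD and CVaR games.
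\end{proposition}
\begin{proof}
For $[0,1]$-valued $X,Y$ and $0<a<1$, coherence gives
\begin{equation}\label{eq:coh}
(1-a)\rho(X)\le\rho\big((1-a)X+aY\big)\le(1-a)\rho(X)+a.
\end{equation}
Start from any profile. For $r=1,\dots,m$, compute a best response $\mathbf y_r$ of player $r$ and replace $\x_r$ by $(1-1/r)\x_r+\mathbf y_r/r$. We claim that after step $r$, players $1,\dots,r$ have regret at most $1-1/r$. This is clear for $r=1$. For $r\ge2$, \eqref{eq:coh} shows that player $r$ obtains at least a $1/r$ fraction of its best-response value. It also bounds the regret of each earlier player by $(1-\frac1r)(1-\frac1{r-1})+\frac1r=1-\frac1r$.
\end{proof}

The main result is the following unconditional reduction.

\begin{theorem}[Hardness below $1-1/m$]\label{thm:main}
Fix $m\ge2$ and $0<\epsilon<1-1/m$. Given an \EOL{} instance of length $n$, one can construct an $m$-player worst-case game in time $2^{O(\sqrt n\log n)}$. From any rational $\epsilon$-DRE of this game, a solution of the instance can be computed in time polynomial in the lengths of the game and the profile.
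\end{theorem}

\begin{corollary}[Exact threshold]\label{cor:threshold}
Assume ETH for PPAD, and fix $m\ge2$ and $\epsilon>0$. An $\epsilon$-DRE of an $m$-player CVaR game can be computed in deterministic polynomial time if and only if $\epsilon\ge1-1/m$. For smaller $\epsilon$, no deterministic algorithm runs in time $N^{O(\log N/(\log\log N)^{\kappa+2})}$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:alg} gives the algorithm. In Theorem~\ref{thm:main} we have $\log N=O(\sqrt n\log n)$, so the stated running time would be $2^{O(n/\log^\kappa n)}$.
\end{proof}

The first assertion needs only that \EOL{} cannot be solved in time $2^{O(\sqrt n\log n)}$. It also separates CVaR from expected utility for every $m$. Indeed, a polynomial-time guarantee $\epsilon$ for $m$-player Nash equilibria gives the guarantee $1/(2-\epsilon)$ for $m+1$ players~\cite{HRS}. Starting below $1/2$~\cite{DFM}, these guarantees stay strictly below $1-1/m$.

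\begin{corollary}[Larger tails and constant-sum data]
Under ETH for PPAD, the lower bound of Corollary~\ref{cor:threshold} also holds in each of the following cases:
\begin{enumerate}[noitemsep]
\item $\epsilon<1-1/m$ and $\alpha=K^{-1/r}$, for any fixed positive integer $r$;
\item $m=2$, $\epsilon<1/4$, and $u_1+u_2=1$ in every sample.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), take a worst-case game with $K_0$ samples, repeat each payoff table $K_0^{r-1}$ times, and keep $\alpha=1/K_0$. For (2), replace each sample $(u_1,u_2)$ by the two samples $(u_1/2,\,1-u_1/2)$ and $(1-u_2/2,\,u_2/2)$. This halves both worst-case payoffs at every profile.
\end{proof}

\section{Construction of the Hard Games}

The first two subsections build a game whose actions contain a constant number of vertices of an exponentially large graph. The third shortens the description of each vertex. No constant depends on the \EOL{} instance.

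\subsection{A Stage Game with a Constant Gap}\label{sec:stage}

We use a local form of \EOL{}, similar to one in~\cite{Rub}. The proof is in Appendix~\ref{app:local}.

\begin{lemma}[Local graph]\label{lem:local}
An \EOL{} instance of length $n$ determines an integer $d=O(\sqrt n)$ and a directed graph with the following properties. Its vertex set $V$ consists of $d\times d$ arrays over $\{0,\dots,d-1\}$.
\begin{enumerate}[noitemsep,label=(G\arabic*)]
\item The graph is a disjoint union of paths and cycles, each with at least eight edges. A known vertex $o$ starts a path. Every other endpoint, called a \emph{solution}, contains a solution of the instance.
\item An integer array lies in $V$ if and only if it passes a list of tests, each reading $O(1)$ entries. The list is computable in polynomial time.
\item Given $v\in V$, a polynomial-time procedure adaptively reads $O(1)$ entries and decides whether $v$ has a successor. If so, it returns the difference between the two arrays. The same holds for the predecessor.
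\end{enumerate}
\end{lemma}

For an integer $j$, write $v[j]$ for the vertex $j$ steps after $v$, if it exists.

\paragraph{A map that follows the paths}
Let $D$ be a constant to be chosen. Let $\mathcal P$ be the set of nonnegative vectors of sum at most one, indexed by $V\setminus\{o\}$ and by $2D$ \emph{spare} coordinates. For $p\in\mathcal P$, define $p_o$ to be one minus the sum of the two largest entries of $p$. This number is not counted in norms or inner products. Any three distinct vertices, possibly including $o$, have total mass at most one.

Let $\sigma(p)$ be the largest value of $p_u+p_v$ over edges $u\to v$. Call a vertex $v$ \emph{heavy} if $p_v>0.1$. An edge of mass above $0.9$ contains every heavy vertex, and at least one of its ends is heavy. So when $\sigma(p)>0.9$, we can define $t(p)$ as the barycenter of the heavy vertices with weights $p_v-0.1$. It is a point of the graph, with edges viewed as unit intervals.

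Let $\psi$ equal $0$ up to $0.9$ and $1$ from $0.92$ on. Let $\phi$ equal $-1$ up to $0.94$ and $1$ from $0.96$ on. Interpolate both linearly. If $\sigma(p)>0.9$ and $v\ne o$ is at distance less than $2$ from $t(p)$, put
\[
F_v(p)=\psi(\sigma(p))\,\max\big\{0,\;1-|t(p)+\phi(\sigma(p))-v|\big\},
\]
where $t(p)-v$ is signed distance along the graph. All other coordinates of $F(p)$ are zero. Thus $F$ places mass $\psi$ at the point $t+\phi$ and drops whatever falls on $o$ or off the graph. In particular $F(p)\in\mathcal P$.

The map is local:
\begin{equation}\label{eq:window}
F_v(p)=\Phi\big(p_{v[-2]},\dots,p_{v[2]}\big),
\end{equation}
where missing vertices have mass zero and $\Phi$ is the same formula at the center of a five-vertex path. To see this, note that if $|t-v|<2$, every edge of mass above $0.9$ lies in the window. Otherwise both sides vanish. The function $\Phi$ is Lipschitz, because the barycenter weights sum to at least $0.7$ wherever $\psi\ne0$. Hence $F$ is $\Lambda$-Lipschitz in the maximum norm for an absolute constant $\Lambda$.

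\begin{lemma}[Approximate fixed points]\label{lem:fixed}
If $p\in\mathcal P$ and $\|F(p)-p\|_\infty\le10^{-3}$, then some solution is heavy in $p$.
\end{lemma}
\begin{proof}
The masses of any vertex under $p$ and $F(p)$ differ by at most $0.002$, and $|\sigma(p)-\sigma(F(p))|\le0.003$.

Suppose $\sigma(p)\le0.94$. We claim that $F(p)=0$. This is immediate if $\sigma(p)\le0.9$. Otherwise $\phi=-1$, so $F$ places no mass on the last heavy vertex. That vertex must therefore be $o$, and again $F(p)=0$. But $\sigma(0)=1$, a contradiction.

So $\sigma(p)>0.94$ and $\psi=1$. Suppose that $t+\phi$ does not lie beyond a solution. Then $\sigma(F(p))=1$, since any mass dropped at or before $o$ is restored by the definition of the entry at $o$. Hence $\sigma(p)\ge0.997$ and $\phi=1$. The first heavy vertex of $p$ now has mass zero under $F(p)$. This holds even if it is $o$, because no mass is dropped. Again we have a contradiction.

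Thus $t+\phi$ lies beyond a solution. That solution is at distance less than one from $t$, so it is heavy.
\end{proof}

\paragraph{The stage game}
A \emph{bundle} has $D$ slots. Each slot has a weight in $\{0,1/D,\dots,1\}$ and a \emph{label} in $(V\setminus\{o\})\cup\{\bot\}$. The weights sum to at most one, and no vertex is repeated. We view a bundle as an element of $\mathcal P$, giving each slot labelled $\bot$ its own spare coordinate. The two players use disjoint spare coordinates. When players 1 and 2 choose bundles $p$ and $p'$, they receive
\[
R(p,p')=2\langle p,p'\rangle-\|p\|_2^2,\qquad C(p,p')=2\langle F(p),p'\rangle-\|p'\|_2^2 .
\]
Both payoffs lie in $[-1,1]$. Fix $D$ so that $(1+\Lambda)\sqrt{2/D}\le10^{-3}$.

\begin{lemma}[Stage gap]\label{lem:stage}
Let $p,p'$ be independent random bundles. If no solution ever occurs as a label of $p'$, then the two regrets in the bimatrix game $(R,C)$ sum to at least $1/D$.
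\end{lemma}
\begin{proof}
Let $a$ be $\E p'$ with its spare coordinates set to zero, and let $b=\E F(p)$. A fixed bundle $y$ earns $\|a\|_2^2-\|y-a\|_2^2$ for player 1 and $\|b\|_2^2-\|y-b\|_2^2$ for player 2. Rounding $a$ or $b$ down to multiples of $1/D$ gives a bundle at squared distance at most $1/D$. If both regrets were below $1/D$, then $\E\|p-a\|_2^2$ and $\E\|p'-b\|_2^2$ would be at most $2/D$. It would follow that $\|a-b\|_\infty\le\sqrt{2/D}$ and $\|b-F(a)\|_\infty\le\Lambda\sqrt{2/D}$. By Lemma~\ref{lem:fixed}, a solution would be heavy in $a$.
\end{proof}

Let $\Gamma(p)$ be the set of vertices within distance two of $o$ or of a label of $p$. It has at most $5(D+1)$ elements. By \eqref{eq:window}, the stage game has the following \emph{masking property}. Both payoffs are unchanged if labels of $p'$ outside $\Gamma(p)$, or labels of $p$ outside $\Gamma(p')$, are replaced by $\bot$.

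\subsection{Amplifying the Gap with an Auditor}\label{sec:amplify}

We repeat the stage game in front of an \emph{auditor}, whose strategies will become the samples. In each round the auditor proposes an alternative bundle for each player. A player wins by doing about as well as these alternatives.

Two requirements conflict. To expose a non-equilibrium, the auditor must know whatever the players use to coordinate. To win reliably, a deviating player must know whatever the auditor knows about the opponent. We meet both by letting each party recognize only the vertices on a list, whose length is chosen at a random scale. The auditor's list is longer, which meets the first requirement. At most scales the extra entries have little probability, which meets the second.

\paragraph{The audited game}
Fix integers $k$ and $L$. The \emph{reading} of a bundle with a list of labels consists of the bundle's weights and a table recording which slots carry the same vertex as which list entries.

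Each party's strategy is a tree of depth $k$. A node of a player's tree holds a bundle and a list of $L^L$ labels from $V\cup\{\bot\}$. A node of the auditor's tree holds a bundle $\bar p$ for player 1, a bundle $\bar p'$ for player 2, and two lists of $L^{L+1}$ labels, one for reading each player. All parties start at their roots. A round in which the players' bundles are $p,p'$ proceeds as follows.
\begin{enumerate}[noitemsep]
\item Player 1 scores $R(p,p')-R(\bar p,p')$, and player 2 scores $C(p,p')-C(p,\bar p')$.
\item A \emph{level} $\ell\in\{1,\dots,L\}$ is drawn uniformly and independently.
\item Each player reads the other's bundle with the first $L^\ell$ entries of its list. The auditor reads each player's bundle with the first $L^{\ell+1}$ entries of the corresponding list. We call these entries \emph{active}.
\item Each party moves to the child indexed by $\ell$ and its own readings.
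\end{enumerate}
A player \emph{wins} if its total score over $k$ rounds is at least $-k/(4D)$. The shape of the trees depends only on $D,k,L$.

\begin{lemma}[Amplification]\label{lem:amplify}
For every $\delta>0$ there are $k,L$ such that the following hold.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item For every distribution over one player's trees, the other player has a tree that wins with probability at least $1-\delta$ against every auditor tree.
\item Suppose the players draw their trees independently, and no solution occurs as a label of player 2. Then for some auditor tree, both players win with probability at most $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $k$ with $\exp(-k/(512D^2))\le\delta/2$. Choose $L$ so that $\eta=4D/L$ is at most $\min\{1/(32D),\delta/(2k)\}$. Then $L\ge10(D+1)$. To \emph{sort} for a random bundle means to list the vertices in decreasing order of their probability of occurring in it, padding with $\bot$ if needed. These probabilities sum to at most $D$.

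(a) We treat player 1; the argument for player 2 is the same. The players' moves do not depend on the auditor, so we can build player 1's tree from the root down. At each reachable node, consider the conditional law of $p'$. Let $p$ be a best response to this law, and sort the list for it. Let $\widehat p'$ be $p'$ with every label outside the active entries replaced by $\bot$. Player 1's next node determines $\widehat p'$.

Fix an auditor tree. Consider a modified process in which the auditor reads $\widehat p'$ instead of $p'$, and the score is computed from $\widehat p'$. In this process, player 1's node determines the auditor's node and all earlier scores of player 1. Let $Y$ be the union of $\Gamma(p)$, $\Gamma(\bar p)$ and the auditor's active entries for reading $p'$. Say that a round \emph{leaks} if a replaced label lies in $Y$. By the masking property, the true and modified processes agree until the first leak.

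Given player 1's node and $\ell$, the set $Y$ is fixed, and $|Y|\le L+L^{\ell+1}\le L^{\ell+2}-L^\ell$. So the probability of a leak is at most the total probability of the vertices whose rank in the sorted order lies in $(L^\ell,L^{\ell+2}]$. Each rank lies in at most two of these intervals. Averaging over $\ell$, the conditional probability of a leak is at most $2D/L\le\eta$.

The quantity $R(p,p')-R(\bar p,p')$ has nonnegative conditional mean, and all scores lie in $[-2,2]$. Hence the modified score has conditional mean at least $-4\eta\ge-1/(8D)$. By the Azuma--Hoeffding inequality, the modified total is below $-k/(4D)$ with probability at most $\exp(-k/(512D^2))$. Some round leaks with probability at most $k\eta\le\delta/2$. This proves (a).

(b) Now let $\widehat p,\widehat p'$ be the players' bundles with every label outside the \emph{auditor's} corresponding active entries replaced by $\bot$. The auditor's readings carry exactly the information in $(\widehat p,\widehat p')$. Consider a modified process in which the players read these masked bundles and the scores are computed from them. Build the auditor's tree for this process from the root down. At each reachable node, let $\bar p$ and $\bar p'$ be best responses to the conditional laws of $p'$ and $p$, and sort the two lists for those laws.

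We claim that, given the auditor's node, the players' remaining subtrees are independent. This holds at the root. Given $\ell$, the bundle $\widehat p$ is a function of player 1's subtree, and $\widehat p'$ is a function of player 2's subtree. Conditioning on their values therefore preserves independence. Once these values are fixed, each player's next subtree is a function of its own current subtree. The claim follows by induction.

Say that a round leaks if a replaced label of $p'$ lies in $\Gamma(p)$, in $\Gamma(\bar p)$, or among player 1's active entries, or if the same happens with the players exchanged. Again the two processes agree until the first leak. These three sets have at most $2L^\ell$ elements in total, and they are conditionally independent of $p'$. A vertex outside the auditor's active entries occurs in $p'$ with probability at most $D/L^{\ell+1}$. Counting both players, the conditional probability of a leak is at most $4D/L=\eta$.

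By Lemma~\ref{lem:stage}, the sum of the two unmasked scores has conditional mean at most $-1/D$. The sum of the modified scores lies in $[-4,4]$ and is determined by the auditor's next node. Its conditional mean is at most $-1/D+8\eta\le-3/(4D)$. If both players win, the total of all scores is at least $-k/(2D)$. By Azuma--Hoeffding, this has probability at most $\exp(-k/(512D^2))$ in the modified process. Adding $k\eta$ proves (b).
\end{proof}

\subsection{Short Actions and Samples}\label{sec:encode}

Writing out a vertex takes about $n$ bits. We replace it by a few rows or columns of its polynomial encoding. Parties may then submit objects that encode no vertex, so they are also allowed to object to each other's submissions.

\paragraph{Fingerprints}
Let $T$ and $1/\lambda$ be large integer constants. Let $\F$ be a prime field of size $s\in[d/\lambda,2d/\lambda]$. Identify each $d\times d$ array over $\F$ with the polynomial $w$, of degree less than $d$ in each variable, that interpolates it on $\{0,\dots,d-1\}^2$. All polynomials below obey this degree bound.

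A \emph{row} is a pair $(r,h)$, where $r\in\F$ and $h$ is a univariate polynomial. It is a row of $w$ if $h=w(r,\cdot)$. Columns $(c,h')$ are defined likewise, and a row and a column \emph{agree} if $h(c)=h'(r)$. A \emph{row fingerprint} with \emph{index} $z\in\F^T$ consists of $T$ rows at $z_1,\dots,z_T$. It \emph{belongs to} $w$ if they are all rows of $w$. Column fingerprints are defined in the same way. A row fingerprint and a column fingerprint \emph{match} if all $T^2$ pairs agree.

A set $Z\subseteq\F$ \emph{catches} $z$ if the fraction of entries of $z$ in $Z$ differs from $|Z|/s$ by more than $\lambda$. Consider a measure of total mass at most one on objects that carry an index. We call it \emph{spread} if every set $Z$ catches mass at most $\lambda$. Restrictions of spread measures are spread.

For any function $\F\to[0,1]$, the absolute difference between its average on the index and its average on $\F$ integrates to at most $2\lambda$ under a spread measure. This is immediate for indicators, and follows in general by averaging over level sets. Applying it twice, for spread $\mu,\nu$ and any $A\subseteq\F^2$,
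\begin{equation}\label{eq:grid}
\iint\bigg|\frac{|\{(i,j):(z_i,z'_j)\in A\}|}{T^2}-\frac{|A|}{s^2}\bigg|\,d\mu\,d\nu\le4\lambda .
\end{equation}
The next lemma is proved in Appendix~\ref{app:agree}.

\begin{lemma}[Frequent matches come from a polynomial]\label{lem:agree}
For every $\theta>0$, the following holds for all sufficiently small $\lambda$, uniformly in $d$ and $T$. Let $\mu,\nu$ be spread measures on row and column fingerprints. If matching pairs have mass at least $\theta$ under $\mu\times\nu$, then the fingerprints belonging to some polynomial have $\mu$-mass at least $\theta^3/4$. The same holds for $\nu$.
\end{lemma}

\paragraph{Tokens}
Give every bundle an extra, initial label $o$. Call the labels in player 1's tree, in $\bar p$, and in the auditor's list for reading $p'$ \emph{row labels}. Call the others \emph{column labels}. By \eqref{eq:window}, the audited game depends on labels only through \emph{comparisons} of the form ``is $u=v[j]$?''. Here $|j|\le2$, $u$ is a row label, and $v$ is a column label of a different party. The answer is no if either label is $\bot$.

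A \emph{token} has five positions, numbered $-2,\dots,2$, each empty or holding a fingerprint. At a given index, the \emph{true token} of $v\in V$ holds the fingerprints of those $v[j]$ that exist. The true token of $\bot$ is empty. Row labels use row fingerprints, and column labels use column fingerprints. On tokens, a comparison is answered yes if position $0$ of the row token matches position $j$ of the column token. Extend the scoring rule arbitrarily to patterns of answers that no labels could produce.

\paragraph{Messages and objections}
A \emph{message} consists of an index $z$, a tree in which the labels are replaced by tokens with index $z$, and a list of objections. In each bundle, the initial token must be the true token of $o$, and the nonempty tokens must be distinct. There are two kinds of objection.
\begin{itemize}[noitemsep]
\item A \emph{set objection} is a set $Z\subseteq\F$. It is \emph{upheld} against a message if it catches that message's index.
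\item A \emph{line objection} to row tokens consists of $O(1)$ columns, enough to cover a test in (G2) or four steps in each direction in (G3). These columns propose values for some entries of an array $w$. The objection is upheld against a message if, for some row token and some $j$, its columns agree with all rows of the fingerprint in position $j$ and the proposed entries \emph{refute} the token. Line objections to column tokens are symmetric.
\end{itemize}
The proposed entries refute the token in two cases. In the first, they fail a test in (G2). In the second, they suffice to walk four steps in each direction using (G3), and the walk shows that $v=w[-j]$ does not exist or that the token is not the true token of $v$. This can be checked without knowing $w$. The walk tells us which $v[i]$ exist and gives the differences $v[i]-w$. Position $i$ should then hold the fingerprint in position $j$ plus the fingerprint of that difference.

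The \emph{honest encoding} of a labelled tree draws $z$ uniformly and uses true tokens. If a token coincides with an earlier one in its bundle, it is emptied and its label becomes $\bot$. We call this an \emph{erasure}.

\paragraph{Constants}
Given $\delta\in(0,1)$, take $k,L$ from Lemma~\ref{lem:amplify}. Let $M$ bound the number of fingerprint positions in a tree, and put
\[
\theta=\delta/(4M^2),\qquad\beta=\theta^3/4,\qquad H=5M/\beta+1.
\]
Choose $\lambda\le\min\{\beta/6,\ \delta/(80H^2)\}$ small enough for Lemma~\ref{lem:agree}. A player may make at most $B=2\lceil1/\lambda+M/\beta\rceil$ objections, and the auditor at most $B'=B+2\lceil B/\delta\rceil$. Finally, choose $T$ so that
\[
\zeta=\max\{2e^{-2\lambda^2T},\,M^2\lambda^T\}\le\min\{\lambda,\ \delta/B'\}.
\]
Every message has $O(s\log s)=O(\sqrt n\log n)$ bits. Objections have two properties.
\begin{enumerate}[noitemsep,label=(O\arabic*)]
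\item For every polynomial $w$, one line objection is upheld whenever a row token contains a fingerprint belonging to $w$, unless $w\in V$ and the token is the true token of a vertex within distance two of $w$. The same holds for column tokens.
\item A fixed objection is upheld against an honest encoding with probability at most $\zeta$. An erasure also occurs with probability at most $\zeta$.
\end{enumerate}
For (O1), use the columns of $w$ that cover a failed test if $w\notin V$, and those that cover the walk otherwise. For (O2), set objections are handled by Hoeffding's inequality. True columns of the encoded vertex never refute a true token. A false column agrees with $T$ random rows of that vertex with probability at most $\lambda^T$. Lastly, two distinct polynomials share fewer than $d$ rows, so their fingerprints coincide with probability at most $\lambda^T$. Union bounds finish the proof of (O2).

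\paragraph{Decoding arbitrary strategies}
Take a measure of mass at most one on a party's messages, with a label in $V\cup\{\bot\}$ assigned to every token of every message in its support. We call it \emph{clean} if the following hold.
\begin{enumerate}[noitemsep,label=(C\arabic*)]
\item It is spread.
\item Every token labelled $v\in V$ is the true token of $v$. Initial tokens are labelled $o$, and at most $H$ vertices occur as labels in total.
\item Fix a position and a polynomial $w$. The messages in which this position lies in a token labelled $\bot$ and holds a fingerprint belonging to $w$ have mass less than $\beta$.
\end{enumerate}
The labels turn each message into a legal tree of the audited game, because equal vertex labels would give equal tokens. Honest encodings are clean, and so are restrictions of clean measures. A message \emph{survives} a list of objections if none is upheld against it.

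\begin{lemma}[Cleaning]\label{lem:clean}
For every distribution $\mu$ on a party's messages, there are at most $B/2$ objections such that the surviving part of $\mu$ has a clean labelling. A set containing all vertex labels can be computed in time polynomial in $2^s$ and the description of $\mu$.
\end{lemma}
\begin{proof}
While some set catches surviving mass above $\lambda$, add it as an objection. After at most $1/\lambda$ steps, the surviving measure $\mu_1$ is spread.

Next, treat each position separately. Repeatedly pick a polynomial such that the fingerprints belonging to it, and to no earlier pick, have $\mu_1$-mass at least $\beta$. There are at most $M/\beta$ picks in all. Add the objection from (O1) for each. In a surviving message, consider a token with a fingerprint belonging to a pick for its position. By (O1), it is the true token of a vertex within distance two of that pick. Label it by that vertex, except that initial tokens are labelled $o$. Label all other tokens $\bot$. This labelling is clean.

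It remains to find the picks. Fix a position, say one for row fingerprints. Call a row \emph{popular} if, under $\mu$, the expected fraction of the $T$ rows that equal it is at least $\beta/(2s)$. There are at most $2s/\beta$ popular rows. For a pick $w$, let $Z$ be the set of $r$ for which $(r,w(r,\cdot))$ is popular. Splitting the rows of the fingerprints belonging to $w$ according to $Z$ gives
\[
\beta\le\big(|Z|/s+2\lambda\big)+\beta/2 .
\]
So $|Z|\ge\lambda s\ge d$, and $w$ is determined by $d$ popular rows. We enumerate the $2^{O(s)}$ subsets of popular rows and interpolate. We output $o$ and all vertices within distance two of a result that lies in $V$.
\end{proof}

\begin{lemma}[Comparisons are correct]\label{lem:compare}
Under the product of clean measures of two different parties, the pairs of messages on which some comparison disagrees with the labels have mass at most $\delta$.
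\end{lemma}
\begin{proof}
Fingerprints of the same polynomial always match, so every error is a false yes. Fix two positions, and consider matches in which a specified one of the two tokens is labelled $\bot$. By Lemma~\ref{lem:agree} and (C3), these have mass less than $\theta$. Such errors contribute at most $2M^2\theta$.

Every other error is a match between fingerprints of distinct polynomials $u$ and $v[j]$. There are at most $5H^2$ such pairs. Each pair coincides on at most a $2d/s\le2\lambda$ fraction of $\F^2$. By \eqref{eq:grid}, it produces matches of mass at most $4\lambda/(1-2\lambda)\le8\lambda$. The total is at most $2M^2\theta+40H^2\lambda\le\delta$.
\end{proof}

\paragraph{Payoffs}
Given the three messages, define the payoff $W_i$ of player $i\in\{1,2\}$ by the first rule that applies.
\begin{enumerate}[noitemsep]
\item If an objection of the auditor is upheld against player $i$, then $W_i=0$.
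\item If an objection of player $i$ is upheld against the auditor or the other player, then $W_i=1$.
\item Otherwise, $W_i$ is the probability over the levels that player $i$ wins the audited game run on the tokens.
\end{enumerate}

\begin{proposition}[Two-player gap]\label{prop:gap}
The payoffs $W_1,W_2$ have the following properties.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Against every mixed strategy of the opponent, player $i$ has a mixed strategy with $\E W_i\ge1-6\delta$ for every auditor message.
\item From a rational profile $(\x_1,\x_2)$, one can compute a set of vertices in time polynomial in $2^s$ and the profile's length. If this set contains no solution, then some auditor message gives $\E\max\{0,W_1+W_2-1\}\le9\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By the minimax theorem, it suffices to answer each distribution of auditor messages separately. Apply Lemma~\ref{lem:clean} to this distribution and to the opponent's strategy, obtaining at most $B$ objections. Apply Lemma~\ref{lem:amplify}(a) to the labelled trees of the opponent's normalized surviving measure, or take any tree if that measure is zero. Player $i$ sends the honest encoding of the resulting tree, together with these objections.

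An objection of the auditor is upheld against player $i$ with probability at most $B'\zeta\le\delta$. An erasure has probability at most $\delta$. Outside these events, player $i$ receives $1$ unless both other messages survive. Among surviving messages, a wrong comparison has mass at most $3\delta$, by Lemma~\ref{lem:compare} for the three pairs of parties. A loss in the game on the labels has mass at most $\delta$. These terms sum to $6\delta$.

(b) Output the set given by Lemma~\ref{lem:clean} for $\x_2$, and suppose it contains no solution. The auditor starts with the at most $B$ objections that clean $\x_1$ and $\x_2$. It then keeps adding any objection that is upheld against surviving mass above $\delta/B$ of either player. It uses at most $B'$ objections in all.

The quantity $\max\{0,W_1+W_2-1\}$ vanishes unless both messages survive, so we may assume both surviving measures are nonzero. Apply Lemma~\ref{lem:amplify}(b) to their normalizations. The auditor sends the honest encoding of the resulting tree, together with its objections. Among surviving pairs, discard the following events:
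\begin{itemize}[noitemsep]
\item a player's objection is upheld against the other player, of mass at most $2B\cdot\delta/B=2\delta$ by independence;
\item a player's objection is upheld against the auditor, of mass at most $2B\zeta\le2\delta$;
\item an erasure occurs or a comparison is wrong, of mass at most $\delta+3\delta$.
\end{itemize}
On what remains, $W_1$ and $W_2$ are the winning probabilities in the same game on the labels. So $W_1+W_2-1$ is at most the probability that both players win, which integrates to at most $\delta$. The total is $9\delta$ on average over the auditor's index. Some fixed index therefore does at least as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

Choose a rational $\delta>0$ with $11m\delta<1-1/m-\epsilon$. Every pair of the $m$ players plays its own copy of the game of Section~\ref{sec:encode}. An action of player $i$ consists of one message for each opponent. A sample consists of one auditor message for each pair. Write $W_{ij}$ for the payoff of $i$ in its copy with $j$, and define
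\[
u_i(\mathbf a\mid\xi)=\prod_{j\ne i}W_{ij}\in[0,1].
\]
Take the worst-case game over all these samples. Actions and samples have $O(\sqrt n\log n)$ bits, and each payoff is computable in time polynomial in $n$. So the game can be written down in time $2^{O(\sqrt n\log n)}$. Its length is at least $2^s$, since every subset of $\F$ is an objection.

Given a profile $\x$, compute the set of Proposition~\ref{prop:gap}(b) from the marginals in each copy. Search these sets for a solution, using (G3). Suppose none is found. We show that $\x$ is not an $\epsilon$-DRE.

Player $i$ can use the strategy of Proposition~\ref{prop:gap}(a) in each of its copies. Since $u_i\ge1-\sum_{j\ne i}(1-W_{ij})$,
\begin{equation}\label{eq:high}
\max_{\mathbf y_i}\rho_i(\mathbf y_i,\x_{-i})\ge1-6m\delta .
\end{equation}

On the other hand, for any numbers $W_{ij}\in[0,1]$,
\begin{equation}\label{eq:couple}
\sum_i\prod_{j\ne i}W_{ij}\le1+\sum_{i<j}\max\{0,W_{ij}+W_{ji}-1\}.
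\end{equation}
To prove this, choose events $A_{ij},A_{ji}$ of probabilities $W_{ij},W_{ji}$ with the smallest possible intersection, independently for different pairs. Let $\chi$ count the players $i$ for whom all $A_{ij}$ occur. The left side is $\E\chi$. Moreover $\chi\le1+\binom\chi2$, and $\binom\chi2$ is at most the number of pairs in which both events occur.

Let $\xi$ be the sample that uses the auditor message of Proposition~\ref{prop:gap}(b) in every copy. By \eqref{eq:couple},
\[
\sum_i\rho_i(\x)\le\sum_iu_i(\x\mid\xi)\le1+9\tbinom m2\delta .
\]
So some player has $\rho_i(\x)\le1/m+5m\delta$. By \eqref{eq:high}, that player's regret is at least $1-1/m-11m\delta>\epsilon$. \qed

\section{Related Work}
The model and the QPTAS are due to Gangwani and Sinha~\cite{GS}. Worst-case games are also robust games in the sense of Aghassi and Bertsimas~\cite{AB}, with the uncertainty set given as the convex hull of a list of games. The threshold therefore applies to that class too. McMahan, Artiglio and Xie~\cite{MAX} showed that zero-sum robust games can simulate general-sum games, which is the idea behind our constant-sum corollary.

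The closest lower bounds concern Nash equilibria, and pass to CUMGs by taking one sample. Under ETH for PPAD, Rubinstein~\cite{Rub} proved quasi-polynomial hardness for two players at a small constant error. Deng, Li, Wang and Zhang~\cite{DLWZ} amplified this to every error below one, using a sufficiently large number of players that depends on the error. Golowich~\cite{Gol} treats vanishing error, assuming also PCP for PPAD. None of these results locates the threshold for a given number of players. Exact thresholds are known for two-action graphical games~\cite{DFHM}, where the number of players grows.

Several of our ingredients have earlier sources. Contrasting high deviation payoffs with low total payoff appears in~\cite{FNS,DLWZ}. The map $F$ adapts the forward and backward flows of Hirsch, Papadimitriou and Vavasis~\cite{HPV}, and the stage game is an imitation game~\cite{MT,Bab}. Comparing a row with a column of a codeword is a standard equality protocol~\cite{Amb}. It plays the role that birthday repetition has in~\cite{AIM,BPR}, and set objections correspond to the uniformity gadget of~\cite{BPR}. Line objections follow the idea of refereed games~\cite{FK}. Learning from the history of repeated play is used for hardness in~\cite{FGK}, and finding a scale of small mass is familiar from regularity arguments~\cite{AFKS}. The main new step is Lemma~\ref{lem:amplify}, which uses the worst sample to obtain the optimal gap without adding players.

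\section{Conclusion}
Under ETH for PPAD, computing constant-error equilibria of $m$-player CVaR games has two regimes. Errors of at least $1-1/m$ need $m$ linear programs, and every smaller constant error needs essentially the full running time of the QPTAS. The hard games use a tail level that tends to zero, so that the worst sample can depend on the whole mixed profile. The thresholds for a constant tail level, and for MSD and MD, remain open.

\begin{thebibliography}{99}\small
\bibitem{AIM} S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. \emph{CCC}, 2014.
\bibitem{AB} M. Aghassi and D. Bertsimas. Robust game theory. \emph{Mathematical Programming}, 107:231--273, 2006.
\bibitem{AFKS} N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. \emph{Combinatorica}, 20, 2000.
\bibitem{Amb} A. Ambainis. Communication complexity in a 3-computer model. \emph{Algorithmica}, 16, 1996.
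\bibitem{ADEH} P. Artzner, F. Delbaen, J.-M. Eber and D. Heath. Coherent measures of risk. \emph{Mathematical Finance}, 9, 1999.
\bibitem{Bab} Y. Babichenko. Query complexity of approximate Nash equilibria. \emph{Journal of the ACM}, 63, 2016.
\bibitem{BPR} Y. Babichenko, C. Papadimitriou and A. Rubinstein. Can almost everybody be almost happy? \emph{ITCS}, 2016.
\bibitem{Ben} C. Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17, 1973.
\bibitem{BGR} P. Briest, P. Goldberg and H. R\"oglin. Approximate equilibria in games with few players. Preprint, 2008.
\bibitem{DMP} C. Daskalakis, A. Mehta and C. Papadimitriou. A note on approximate Nash equilibria. \emph{Theoretical Computer Science}, 410, 2009.
\bibitem{DFM} A. Deligkas, M. Fasoulakis and E. Markakis. A polynomial-time algorithm for 1/3-approximate Nash equilibria in bimatrix games. \emph{ACM Transactions on Algorithms}, 19, 2023.
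\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Tight inapproximability for graphical games. \emph{AAAI}, 2023.
\bibitem{DLWZ} X. Deng, N. Li, Z. Wang and J. Zhang. Hardness amplification for approximate Nash equilibrium with constantly many players. arXiv:2610.25608, 2026.
\bibitem{FNS} T. Feder, H. Nazerzadeh and A. Saberi. Approximating Nash equilibria using small-support strategies. \emph{EC}, 2007.
\bibitem{FK} U. Feige and J. Kilian. Making games short. \emph{STOC}, 1997.
\bibitem{FGK} D. Foster, N. Golowich and S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. \emph{ICML}, 2023.
\bibitem{GS} B. Gangwani and A. Sinha. Data-driven games with coherent risk measures. arXiv:2605.19302, 2026.
\bibitem{Gol} N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.
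\bibitem{HRS} S. H\'emon, M. de Rougemont and M. Santha. Approximate Nash equilibria for multi-player games. \emph{SAGT}, 2008.
\bibitem{HPV} M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5, 1989.
\bibitem{LL} D. Li and H. Li. A simple algorithm breaking the 1/3 barrier for approximate Nash equilibria in bimatrix games. arXiv:2610.05317, 2026.
\bibitem{MT} A. McLennan and R. Tourky. Imitation games and computation. \emph{Games and Economic Behavior}, 70, 2010.
\bibitem{MAX} J. McMahan, G. Artiglio and Q. Xie. Roping in uncertainty: Robustness and regularization in Markov games. arXiv:2406.08847, 2024.
\bibitem{PS} A. Polishchuk and D. Spielman. Nearly-linear size holographic proofs. \emph{STOC}, 1994.
\bibitem{Rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \emph{FOCS}, 2016.
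\end{thebibliography}

\appendix
\section{Missing Details and Proofs}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
We use Bennett's method of writing and erasing a computation~\cite{Ben}. Take a circuit with $O(n)$ gates of fan-in at most two. On input $u$, it computes $S(u)$, $P(u)$, and two flags saying whether $u$ has an outgoing and an incoming edge. The \emph{transcript} $\tau(u)\in\{0,1\}^J$ consists of $u$ followed by the gate values in topological order. Here $2\le J=O(n)$. Let $\tau_i(u)$ keep the first $i$ bits and set the rest to zero.

A vertex of the new graph consists of a counter modulo $4J$ and two tapes of $J$ bits. Discard isolated vertices of the instance. Replace every edge $u\to v$ by the following path of $4J$ edges, where $0\le i\le J$:
\[
\begin{array}{c|cccc}
\text{counter}&i&J+i&2J+i&3J+i\\\hline
\text{first tape}&\tau(u)&\tau_{J-i}(u)&\tau_i(v)&\tau(v)\\
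\text{second tape}&\tau_i(v)&\tau(v)&\tau(v)&\tau_{J-i}(v)
\end{array}
\]
The original vertex $u$ becomes $(0,\tau(u),0)$. An edge is determined by its tail and also by its head, so the new graph is a subdivision of the old one. This gives (G1). Take $d=\lceil\sqrt{2J+3}\,\rceil$, store the counter as three base-$d$ digits, and pad with zeros to form a $d\times d$ array.

Range and padding conditions each read $O(1)$ entries. Given the counter, membership in $V$ is the conjunction of the following conditions, each on at most three bits.
\begin{itemize}[noitemsep]
\item One designated tape is a correct transcript, with the appropriate flag set. At counter zero, at least one flag must be set.
\item Each written bit of the other tape equals a specified bit of that transcript, or the value of a specified gate on earlier bits of its own tape. This is possible because $\tau(u)$ contains $S(u)$ and $\tau(v)$ contains $P(v)$.
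\item Each unwritten bit is zero.
\end{itemize}
This proves (G2). A step in either direction changes the counter, and either erases one bit or writes one bit by the rule above. It is always available except at counter zero, where the flags decide. This proves (G3). \qed

\subsection{Proof of Lemma~\ref{lem:agree}}\label{app:agree}
We use the bivariate testing theorem of Polishchuk and Spielman.

\begin{theorem}[\cite{PS}]\label{thm:ps}
Let $f,g:\F^2\to\F$, where every row of $f$ and every column of $g$ has degree less than $d$. Suppose they differ on less than a $\tau^2$ fraction of $\F^2$, and $s>2\tau s+2d$. Then some polynomial of degree less than $d$ in each variable agrees with both outside a $2\tau^2$ fraction of $\F^2$.
\end{theorem}

Write $a\sim b$ if the row fingerprint $a$ matches the column fingerprint $b$. Below, $o(1)$ denotes a quantity that tends to zero with $\lambda$ for fixed $\theta$, uniformly in everything else.

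\paragraph{The fingerprints that match a given one are nearly consistent}
Let $\omega(r,h)$ be the $\mu$-integral of the fraction of rows of $a$ that equal $(r,h)$. Let $\omega_b(r,h)$ be the same integral restricted to $a\sim b$. Let $f_b(r)$ be a polynomial $h$ maximizing $\omega_b(r,h)$, and put $e_b(r)=\sum_{h\ne f_b(r)}\omega_b(r,h)$. By the choice of $f_b(r)$,
\[
e_b(r)^2\le e_b(r)\sum_h\omega_b(r,h)\le\sum_{h\ne h'}\omega_b(r,h)\,\omega_b(r,h').
\]
A term on the right is nonzero only if $h$ and $h'$ coincide on the whole index of $b$. They coincide on less than a $\lambda$ fraction of $\F$, so such $b$ have $\nu$-mass at most $\lambda$. Hence $\int e_b(r)^2\,d\nu\le\lambda\big(\sum_h\omega(r,h)\big)^2$. The Cauchy--Schwarz inequality gives $\int\sum_re_b(r)\,d\nu\le\sqrt\lambda$.

Define the table of columns $g_a$ symmetrically. Call a matching pair $(a,b)$ \emph{good} if at most a $\lambda^{1/4}$ fraction of the rows of $a$ differ from $f_b$, and at most that fraction of the columns of $b$ differ from $g_a$. By Markov's inequality, the matching pairs that are not good have mass at most $2\lambda^{1/4}$.

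\paragraph{Two fixed tables explain many matches}
Let $\deg a$ and $\deg b$ be the masses of the fingerprints matching $a$ and $b$. Each of $1/\deg a$ and $1/\deg b$ integrates to at most one over matching pairs. So H\"older's inequality gives
\[
\iint_{a\sim b}\deg a\,\deg b\;d\mu\,d\nu\ge\theta^3 .
\]
The left side is the mass of quadruples $(a,b,a_0,b_0)$ with $a\sim b_0$, $a\sim b$ and $a_0\sim b$. Requiring $(a,b_0)$ and $(a_0,b)$ to be good removes mass at most $4\lambda^{1/4}$. We can therefore fix $a_0,b_0$ such that the set $\mathcal E$ of remaining pairs $(a,b)$ has mass at least $\theta^3/2$.

Put $f=f_{b_0}$ and $g=g_{a_0}$. For $(a,b)\in\mathcal E$, these tables differ on at most a $2\lambda^{1/4}$ fraction of the $T^2$ crossings of $a$ and $b$. By \eqref{eq:grid}, they differ on at most a $2\lambda^{1/4}+8\lambda/\theta^3=o(1)$ fraction of $\F^2$. Theorem~\ref{thm:ps} gives a polynomial $w$ that agrees with $g$ outside an $o(1)$ fraction of $\F^2$.

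\paragraph{Many fingerprints belong to $w$ exactly}
A column of $g$ that is not a column of $w$ differs from it in more than a $1-\lambda$ fraction of its entries. So such columns lie at a set of density $o(1)$. Remove from $\mathcal E$ the pairs in which this set catches the index of $b$, losing mass at most $\lambda$. In each remaining pair, more than half the columns of $b$ are columns of $w$.

Suppose $a$ does not belong to $w$, and fix a row $(r,h)$ of $a$ with $h\ne w(r,\cdot)$. In a remaining pair $(a,b)$, the polynomials $h$ and $w(r,\cdot)$ coincide on more than half the index of $b$. For this $a$, such $b$ have $\nu$-mass at most $\lambda$, since $\nu$ is spread. The fingerprints belonging to $w$ therefore have $\mu$-mass at least $\theta^3/2-2\lambda\ge\theta^3/4$. The statement for $\nu$ follows by exchanging rows and columns. \qed

\end{document}
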